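# How far a local gate can move the fidelity between mixed states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unitary 2-design makes an expectation-value cost exponentially insensitive to each local gate of a variational circuit. We ask how much randomness is needed when the cost is the Bures fidelity between mixed states, which is not a polynomial in the circuit. For $n$ qubits, states whose smaller rank is at most $r$, and a circuit containing a unitary $t$-design, we prove that the worst-case variation range under one local gate is $\Theta(r\,2^{-n}t^{-2})$. This holds for all $t$ up to a fixed power of $r$. At high rank, therefore, no polynomial design order guarantees a barren plateau. The upper bound comes from a result valid for arbitrary spectra: every $t$-design fixes the root fidelity at its free-probability value, up to a relative error $O(t^{-2})$ and a finite-size term. The lower bound is attained by an exact design and a single-qubit gate.

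---

Variational quantum algorithms tune the gates of a circuit to minimize a cost function. Their best-known obstruction is the barren plateau [1], and its standard proofs need little randomness. When the cost is an expectation value, two moments of the Haar measure already make the gradients exponentially small.

Zhang, Zhu, Liu and Wang [2] went beyond gradients by studying the *variation range*, the largest change in the cost obtainable by resetting one $m$-qubit gate. They proved that a 2-design makes this range exponentially small for expectation values. Their Proposition 2 also states the bound $2^{2m-n}$ for the Bures fidelity between arbitrary density matrices, assuming only a 1-design. Its proof uses a rank estimate that is valid when one state is pure, and we show below that the statement fails for mixed states. This raises a question with no counterpart for linear costs: how many moments of the Haar measure does it take to flatten the fidelity?

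Earlier work approaches this question from several sides. Trainability has been studied for nonlinear functions of measured statistics [3,4]. The typical fidelity is known for standard unitarily invariant ensembles of states [5,6]. Designs reproduce free-probability moments up to their order [7], but this alone does not control a nonsmooth function of ill-conditioned states. Closest in spirit, Hung [8] determined how well a design reproduces the distribution of one output probability. We know of no earlier sharp result for the mixed-state fidelity.

Here we determine the joint dependence of the variation range on the number of qubits, the rank and the design order. We then give a bound adapted to the two spectra and apply it to random circuits.

## Results

**Sharp range of the fidelity cost.** Let $d=2^n$ and $\mathbf U=V_2(U_A\otimes I)V_1$, where $U_A$ acts on a fixed number $m$ of qubits and $V_1,V_2$ are independent random unitaries. A random unitary $V$ is a *$t$-design* if $\mathbb E[V^{\otimes t}\otimes\bar V^{\otimes t}]$ equals its Haar value. For an input state $\rho$ and a target state $\sigma$, the cost is $1-F(\mathbf U\rho\mathbf U^\dagger,\sigma)$, where

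$$F=f^2,\qquad f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1 .$$

**Definition 1.** The variation range [2] is

$$\Delta=\max_{U_A}F(\mathbf U\rho\mathbf U^\dagger,\sigma)-\min_{U_A}F(\mathbf U\rho\mathbf U^\dagger,\sigma).$$

Let $\Delta^*_m(n,r,t)$ be the supremum of $\mathbb E\Delta$ over all states with $\min(\operatorname{rank}\rho,\operatorname{rank}\sigma)\le r$ and all ensembles in which at least one of $V_1,V_2$ is a $t$-design.

**Theorem 1.** *There is an absolute constant $c>0$, and for each $m\ge1$ there are constants $C_m,\eta_m>0$, such that*

$$c\,\frac{r}{2^n t^2}\ \le\ \Delta^*_m(n,r,t)\ \le\ C_m\,\frac{r}{2^n t^2}\tag{1}$$

*whenever $n\ge m$, $1\le r\le2^n$ and $1\le t\le r^{\eta_m}$. For the lower bound one can take $\rho=\sigma$ proportional to a projector and $V_2=I$, and compare only $U_A=I$ with a Pauli $X$ on one qubit.*

Two remarks describe the ends of this range. First, a 1-design always gives

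$$\mathbb E\Delta\le r\,2^{2m-n}.\tag{2}$$

To see this, expand $U_A=\sum_Qc_QQ$ in Pauli strings, so that $\sum|c_Q|^2=1$. The Cauchy–Schwarz inequality gives

$$F\le r\|\sqrt\sigma\,\mathbf U\sqrt\rho\|_2^2\le r\sum_Q\|\sqrt\sigma\, V_2(Q\otimes I)V_1\sqrt\rho\|_2^2,$$

and each of the $4^m$ terms has mean $2^{-n}$. At $r=1$, Eq. (2) is the bound of Ref. [2]. Theorem 1 shows that the factor $r$ is necessary, and that higher moments reduce it only quadratically.

Second, for $t>r^{\eta_m}$ the theorem applies at order $\lfloor r^{\eta_m}\rfloor$ and gives $\Delta^*_m=2^{-\Omega(n)}$. Thus, with no restriction on $t$, the design hypothesis forces an exponentially small range exactly when $r/(2^nt^2)$ is exponentially small.

**Implications of Theorem 1.** At $r=2^n$ the construction uses the states

$$\rho=\sigma=|00\rangle\langle00|\otimes I/2^{n-2}.$$

Take $U_A=e^{-i\theta X}$ with $\theta$ uniform in $[0,\pi/2]$. Integrating the derivative between the endpoints gives $\mathbb E|\partial_\theta F|=\Omega(t^{-2})$, although the circuit is an exact $t$-design at every $\theta$. So for every $t=\operatorname{poly}(n)$ there is an exact design on which this gradient is inverse polynomial.

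The effect can be measured given access to the circuit and its inverse. For these states, $f$ is the mean cosine of the principal angles between the two supports. Phase estimation on the product of the corresponding reflections estimates it to accuracy $\varepsilon$ with $\operatorname{poly}(1/\varepsilon)$ calls.

**Dependence on the spectra.** Rank is a crude description of, for example, a thermal state. The following refinement has no rank or condition-number hypothesis.

Write $\tau=\operatorname{tr}/d$, and let $r$ now be the smaller of the two ranks. For $0<\nu<r/d$, define $\alpha(\nu),\beta(\nu),s(\nu)>0$ by

$$\tau\!\left(\frac{\rho}{\alpha+\rho}\right)=\tau\!\left(\frac{\sigma}{\beta+\sigma}\right)=\nu,\qquad s^2=\frac{\alpha\beta\nu}{1-\nu},\tag{3}$$

and put

$$f_*(\rho,\sigma)=\frac{2d}{\pi}\int_0^{r/d}s(\nu)\,\mathrm d\nu .$$

Equation (3) is Voiculescu's multiplication rule for the $S$-transform [9]. Hence $f_*$ is the root fidelity of freely independent operators with the given spectra. The proofs use only the explicit definition.

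**Theorem 2.** *Suppose that at least one of $V_1,V_2$ is a $t$-design with $t\ge16$. For all states $\rho,\sigma$,*

$$\Big(\mathbb E\max_{U_A}\big|f(\mathbf U\rho\mathbf U^\dagger,\sigma)-f_*\big|^2\Big)^{1/2}\le\frac{C f_*}{t^2}+\frac{t^{C_m}}{\sqrt d},\tag{4}$$

*where $C$ is absolute and $C_m$ depends only on $m$. With no tunable gate ($m=0$), this holds in every dimension $d$.*

The size of the gate enters only the finite-size term.

**Application to representative circuits.**

*a. Clifford circuits.* Let $V_1,V_2$ be independent uniform Clifford unitaries, both of which are 3-designs [10]. Take $m=1$ and $\rho=\sigma=(I+Z_1)/d$. With probability at least $9/16$, both Pauli strings $V_1Z_1V_1^\dagger$ and $V_2^\dagger Z_1V_2$ act nontrivially on the tunable qubit. One choice of $U_A$ then makes them anticommute, which gives $F=1/2$. Another makes them commute, which gives $F\in\{0,1/4,1\}$. Hence $\mathbb E\Delta\ge9/64$ for every $n$. This contradicts the mixed-state form of Proposition 2 of Ref. [2] as soon as $n\ge5$.

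*b. Brickwork circuits.* Theorem 2 remains true if the $t$-th moment operator is within $d^{-t}$ of its Haar value in operator norm (Supplementary Note 2). For $t=\operatorname{poly}(n)$, brickwork circuits of Haar-random two-qubit gates reach this accuracy at depth $O(nt\log^7t)$ [11]; see Ref. [12] for stronger spectral gaps. If $V_1$ or $V_2$ is such a circuit of polynomial depth $\ell$, then $\mathbb E\Delta=\widetilde O(n^2/\ell^2)$ for all $\rho$ and $\sigma$.

## Discussion

For expectation values, a 2-design already gives exponential flatness. For the mixed-state fidelity, the guarantee keeps improving with the design order, at the optimal rate $t^{-2}$. A proof of exponential flatness at high rank and polynomial depth must therefore use more than the design property. None of this affects the theorem of Ref. [2] on expectation values, or its fidelity bound when one state is pure.

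The results have three limitations. The exponent $\eta_m$ is small and has not been optimized. We do not know whether the extremal designs have efficient circuits, so the lower bound does not show that any practical ansatz is trainable. Finally, the construction places a design on one side of the gate. When both sides are independent designs, the Clifford example gives a constant range for $t\le3$, and the rate for larger $t$ remains open.

## Methods

Complete proofs are given in the Supplementary Information.

**Sketch of the proof of Theorem 2.** The root fidelity is an integral, over a scale $s$, of a resolvent trace. At each scale we rewrite the resolvent as $(1+uv)^{-1}$, where $u$ and $v$ are traceless functions of the two states. This centering idea comes from Haagerup's treatment of the $S$-transform [13].

The geometric series for $(1+uv)^{-1}$ need not converge. We therefore average its partial sums and split the remainder into a part of low rank and a part of small trace norm. Both parts are controlled by polynomials of degree $O(t)$. This gives a relative error $O(1/t)$ at each scale, a matrix analogue of the Chebyshev–Markov–Stieltjes inequalities.

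The error is this large only at scales where both spectra have a wide approximate gap. Such scales carry an $O(1/t)$ fraction of the integral, which supplies the second factor of $1/t$.

**Sketch of the proof of Theorem 1.** The upper bound follows from Eq. (4) and $f_*=O(\sqrt{r/d})$. For the lower bound we sample a Haar unitary and move the squared singular values of an $r\times r$ corner while preserving their first $t$ power sums. The result is an exact design. This extends Hung's embedding of a moment-matched scalar law [8] to a matrix corner. Moment-matched spectra also appear in lower bounds for fidelity estimation [14].

We select $\Theta(r/t)$ groups of singular values close to Chebyshev nodes and shift the constant term of each group's characteristic polynomial. This lowers $f$ by $\Omega(\sqrt{r/d}/t^2)$. A monotonicity property of $f_*$ shows that flipping one qubit undoes the decrease.

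---

# Supplementary Information

Note 1 collects preliminary estimates, Note 2 proves Theorem 2, and Note 3 proves Theorem 1.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, and $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$. The positive constants $c,C$ are absolute, and $C_m$ depends only on $m$. All three may change from line to line.

## Supplementary Note 1: Preliminaries

Fix $0<w\le1/4$ and put $D=wd$. Call a Hermitian matrix $x$ *admissible* if

$$\tau(x)=0,\qquad\tau(x^2)\le1,\qquad\|x\|\le w^{-1/2}.$$

A *loop* of length $l\ge1$ is a function

$$\mathcal L(V)=\operatorname{tr}(Vx_1V^\dagger y_1\cdots Vx_lV^\dagger y_l)$$

with fixed admissible matrices $x_i,y_i$.

**Lemma S1.** *If $V$ is Haar distributed and $D\ge(8l^2)^6$, then $\mathbb E|\mathcal L(V)|^2\le16l^2$.*

**Proof.** Put $p=2l$, and let $P_\pi$ permute $p$ tensor factors. The conjugate of a loop is a loop, so

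$$|\mathcal L|^2=\operatorname{tr}(P_\gamma V^{\otimes p}\mathbf xV^{\dagger\otimes p}\mathbf y),$$

where $\gamma\in S_p$ has two cycles and $\mathbf x,\mathbf y$ are tensor products of admissible matrices. The Weingarten formula [15] gives

$$\mathbb E|\mathcal L|^2=\sum_{\pi,\varsigma\in S_p}\operatorname{Wg}(\gamma^{-1}\varsigma\pi)\operatorname{tr}(P_\pi\mathbf x)\operatorname{tr}(P_\varsigma\mathbf y).$$

In the group algebra, $\sum_\omega\operatorname{Wg}(\omega)\omega=\prod_{i=1}^p(d+J_i)^{-1}$ with $J_i=\sum_{j<i}(j\ i)$ [16]. When this is expanded, the order $d^{-p-j}$ consists of at most $p^{2j}$ signed products $\omega$ of $j$ transpositions. Each product fixes $\chi:=\varsigma\pi=\gamma\omega$, which has at most $j+2$ cycles.

A term vanishes if $\pi$ or $\varsigma$ has a fixed point. By Hölder's inequality, a cycle of length $b\ge2$ contributes at most

$$dw^{-(b-2)/2}=d^{b/2}D^{-(b-2)/2}.$$

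Let $q$ be the total length of the cycles of $\pi$ and of $\varsigma$ that are longer than two. The product of the two traces is then at most $d^pD^{-q/6}$ in modulus.

We now count the pairs with given $\chi$ and $q$. If $\pi(i)$ lies in a 2-cycle of $\varsigma$ and $\chi(i)$ lies in a 2-cycle of $\pi$, then

$$\pi(\chi(i))=\chi^{-1}(\pi(i)).$$

This recursion fails for at most $q$ indices $i$. So $\pi$ is determined by one value on each cycle of $\chi$, together with a list of $q$ pairs $(i,\pi\chi(i))$ covering the exceptions. There are at most $p^{j+2+2q}$ choices. Therefore

$$\mathbb E|\mathcal L|^2\le p^2\sum_{j\ge0}(p^3/d)^j\sum_{q\ge0}(p^2D^{-1/6})^q\le4p^2.\qquad\blacksquare$$

**Lemma S2.** *Let $P$ be a homogeneous polynomial of degree $(l,l)$ in $(V,\bar V)$. If $V_1$ or $V_2$ is a $t$-design with $t\ge2l$, then*

$$\Big\|\max_{U_A}|P(\mathbf U)|\Big\|_{L^2}\le(l+1)^{4^m}\big(\mathbb E_{\rm Haar}|P|^2\big)^{1/2}.$$

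**Proof.** As a function of $U_A$, $P(\mathbf U)$ lies in a translation-invariant space of dimension $M\le(l+1)^{2\cdot4^m}$. For an orthonormal basis $\{\varphi_i\}$ of this space, $\sum|\varphi_i|^2$ is translation invariant and hence equals $M$. Cauchy–Schwarz gives $\max|P|^2\le M\int|P|^2\,\mathrm dU_A$. For each fixed $U_A$, the unitary $\mathbf U$ is a $t$-design. Taking expectations finishes the proof. ∎

For Haar $V$ we have $\mathbb E[\operatorname{tr}(V\rho V^\dagger\sigma)^2]\le2/d^2$, by convexity from the case of pure states. Lemma S2 therefore gives

$$\Big\|\max_{U_A}\operatorname{tr}(\mathbf U\rho\mathbf U^\dagger\sigma)\Big\|_{L^2}\le C_m/d.\tag{S1}$$

**Lemma S3.** *The function $s(\nu)$ is a decreasing bijection from $(0,r/d)$ onto $(0,\infty)$. With $\nu(s)$ denoting its inverse,*

$$s(\nu)\le\frac1d\sqrt{\frac{1-\nu}{\nu}},\qquad f_*=\frac{2d}\pi\int_0^\infty\nu(s)\,\mathrm ds\le\frac4\pi\sqrt{\frac rd}.$$

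**Proof.** The number $\alpha\nu/(1-\nu)$ is the mean of the eigenvalues $\rho_i$ with weights proportional to $1/(\alpha+\rho_i)$. It is nondecreasing in $\alpha$ and tends to $1/d$ as $\alpha\to\infty$. The same holds for $\beta\nu/(1-\nu)$, which proves the bound on $s$.

By symmetry, assume that $\sigma$ has rank $r$. Then $\beta$ decreases strictly from $\infty$ to $0$ as $\nu$ increases, and so does $s^2=\beta\cdot\alpha\nu/(1-\nu)$. The statements about $f_*$ follow by integration. ∎

## Supplementary Note 2: Proof of Theorem 2

Write $\rho_V=V\rho V^\dagger$, and let $\omega_j$ be the singular values of $\sqrt{\rho_V}\sqrt\sigma$. Define

$$N_V(s)=\sum_j\frac{\omega_j^2}{s^2+\omega_j^2}.$$

By Lemma S3,

$$f(\rho_V,\sigma)-f_*=\frac2\pi\int_0^\infty\big(N_V(s)-\nu(s)d\big)\,\mathrm ds.\tag{S2}$$

Put $k=\lfloor t/16\rfloor$. Fix $s$, take $\nu,\alpha,\beta$ from Eq. (3), and set $w=\nu(1-\nu)$ and $D=wd$. Define

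$$a=\frac{\rho_V}{\alpha+\rho_V},\quad b=\frac\sigma{\beta+\sigma},\quad u=\frac{a-\nu}{\sqrt w},\quad v=\frac{b-\nu}{\sqrt w}.$$

We have $1-\tau(u^2)=\tau(a(1-a))/w\ge0$, and likewise for $v$. Thus $u$ and $v$ are admissible. We also use

$$\mu=2-\tau(u^2)-\tau(v^2)\in(0,2],\qquad h=|u|^{1/2},\qquad h_0=\big(a(1-a)/\sqrt w\big)^{1/2}.$$

**Lemma S4.** *The matrix $1+uv$ is invertible. With $G=v(1+uv)^{-1}$ and $K=h_0Gh_0$,*

$$\|K\|\le1,\qquad\operatorname{tr}K=N_V(s)-\nu d.$$

**Proof.** The spectrum of $\rho_V\sigma$ is nonnegative, so $R=(1+\rho_V\sigma/s^2)^{-1}$ exists. Direct multiplication gives

$$1+uv=\frac{ab}\nu+\frac{(1-a)(1-b)}{1-\nu}=\frac{(1-a)R^{-1}(1-b)}{1-\nu}.$$

This proves invertibility and shows that

$$\sqrt w\,G(1-a)=(1-\nu)\big((1-\nu)\sigma/\beta-\nu\big)R.$$

Multiply on the left by $a=(1-a)\rho_V/\alpha$ and use $(1-\nu)/(\alpha\beta)=\nu/s^2$. The result is

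$$w^{-1/2}aG(1-a)=1-R-a.$$

If $\rho_V$ is invertible, multiply by $\rho_V^{-1/2}$ on the left and $\rho_V^{1/2}$ on the right to get

$$K=\frac{\sqrt{\rho_V}\,\sigma\sqrt{\rho_V}}{s^2+\sqrt{\rho_V}\,\sigma\sqrt{\rho_V}}-a.$$

The derivation does not use the trace conditions in Eq. (3). It therefore extends to singular $\rho_V$ by continuity at fixed $\alpha,\beta,\nu$. Both terms on the right lie between $0$ and $1$, and their traces are $N_V(s)$ and $\nu d$. ∎

Say that a function of $V$ has *size* at most $S$ if it is a linear combination of loops of length at most $8k$, with constant coefficients of total modulus at most $S$. Call a Hermitian function $g$ of $a$ a *weight* if

$$|\tau(g)|\le2\sqrt w,\qquad\tau(g^2)\le1,\qquad\|g\|\le w^{-1/2}.$$

The matrix $h_0^2$ is a weight, with $\tau(h_0^2)\le\mu\sqrt w$. So is $h^2$, because $|a-\nu|\le(1-\nu)a+\nu(1-a)$. Finally, put

$$W_j=v(uv)^j,\qquad\theta_j=\tau(v^2)^{j+1}\tau(u^2)^j\le e^{-j\mu}.$$

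**Lemma S5.** *Let $g,g'$ be weights and $0\le i,j<4k$. Then $\operatorname{tr}(gW_j)$ has size $O(k)$, and*

$$\operatorname{tr}(g'W_igW_j)-\delta_{ij}\,d\,\tau(g)\tau(g')\theta_j$$

*has size $O(k^2)$.*

**Proof.** A *letter* is an admissible function of $a$ or of $b$. Write $x^\circ=x-\tau(x)$. If $g$ is a weight, then $g^\circ/2$ is a letter. Two letters of the same type merge as

$$xx'=\tau(xx')+2w^{-1/2}x'',\qquad|\tau(xx')|\le1,\tag{S3}$$

where $x''=\frac12\sqrt w\,(xx')^\circ$ is again a letter.

Let $Y$ be an alternating product of $2l+1$ letters, with $l<8k$, that begins and ends with functions of $b$. In $\operatorname{tr}Y$, repeatedly merge the two outer letters by (S3). Each step produces one loop, and the last remaining letter is traceless. Thus $\operatorname{tr}Y$ has size at most $2l/\sqrt w$. Consequently

$$\operatorname{tr}(gY)=\operatorname{tr}(g^\circ Y)+\tau(g)\operatorname{tr}Y\quad\text{has size at most }2+4l.\tag{S4}$$

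This proves the first claim.

For the second claim, cyclicity lets us assume $i\le j$. Write $W_igW_j=W_ig^\circ W_j+\tau(g)W_iW_j$, and merge the innermost letters of $W_iW_j$ a total of $2i+1$ times. Since $|\tau(g)|\le2\sqrt w$, we obtain

$$W_igW_j=\tau(g)\theta_i(uv)^{j-i}+\sum_Yc_YY.$$

The sum has at most $2i+2$ words of the preceding kind, with $|c_Y|\le4$. By (S4), its trace against $g'$ has size $O(k^2)$.

If $i=j$, the first term gives the stated constant. If $i<j$, it gives

$$\theta_i\,\frac{\tau(g)}{\sqrt w}\operatorname{tr}(g''W_{j-i-1}),\qquad g''=\sqrt w\,g'u.$$

The matrix $g''$ is a weight, so (S4) applies again. ∎

**Lemma S6.** *If $D\ge D_0:=(512k^2)^6$, then*

$$\Big\|\max_{U_A}|N_{\mathbf U}(s)-\nu d|\Big\|_{L^2}\le\frac{C\nu d}{k(1+k\mu)^2}+t^{C_m}.$$

**Proof.** *Step 1: expansion.* Let

$$\phi(z)=\frac1k\sum_{j=k+1}^{2k}(-z)^j,\qquad\psi_i(z)=\frac{1-\phi(z)^i}{1+z}\quad(i=1,2).$$

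Each $\phi^i$ is a convex combination of powers of $-z$. Hence $\psi_i$ is a polynomial of degree less than $4k$ with coefficients in $[-1,1]$. Define the Hermitian matrices

$$\Phi=\frac1k\sum_{j=k}^{2k-1}(-1)^{j+1}W_j,\qquad\Psi_i=v\psi_i(uv).$$

Since $u\Phi=\phi(uv)$ and $\Phi u=\phi(vu)$,

$$G=\Psi_1+Gu\Phi,\qquad G=\Psi_2+\Phi uGu\Phi.\tag{S5}$$

Put $P=h_0\Psi_2h_0$ and

$$E_1=\|h\Phi h\|_2^2,\quad E_2=\|h\Psi_1h\|_2^2,\quad E_3=\|h_0\Phi h\|_2^2,\quad E_4=\|P\|_2^2.$$

*Step 2: a deterministic bound.* Let $J=\operatorname{sgn}u$, $\Gamma=hGh$ and $L>0$. By separating large singular values, write

$$Jh\Phi h=B_0+B_1,\qquad\operatorname{rank}B_0\le4E_1,\quad\|B_1\|\le\tfrac12,$$

$$h\Psi_1h=H_0+H_1,\qquad\operatorname{rank}H_0\le E_2/L^2,\quad\|H_1\|\le L.$$

The first identity in (S5) becomes $\Gamma(1-B_1)=H_1+H_0+\Gamma B_0$. Thus $\Gamma$ is the sum of a matrix of norm at most $2L$ and a matrix of rank at most

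$$q:=4E_1+E_2/L^2.$$

The second identity gives

$$K=P+(h_0\Phi h)J\Gamma J(h\Phi h_0)=P+R_0+R_1,$$

where $\operatorname{rank}R_0\le q$ and $\|R_1\|_1\le2LE_3$. Let $\Pi$ project onto the range of $R_0$. Then

$$\operatorname{tr}K-\operatorname{tr}P=\operatorname{tr}(\Pi K)-\operatorname{tr}(\Pi P)+\operatorname{tr}((1-\Pi)R_1).$$

Since $\|K\|\le1$ by Lemma S4,

$$|\operatorname{tr}K|\le|\operatorname{tr}P|+q+\sqrt{qE_4}+2LE_3.$$

Set $\lambda=1+k\mu\le3k$ and $L=k\lambda^3$. Using $\sqrt{qE_4}\le\lambda^4q+\lambda^{-4}E_4$, we find

$$|\operatorname{tr}K|\le|\operatorname{tr}P|+8\lambda^4E_1+\frac{2E_2}{k^2\lambda^2}+2k\lambda^3E_3+\frac{E_4}{\lambda^4}.\tag{S6}$$

*Step 3: averaging.* By Lemma S5, $\operatorname{tr}P$ has size $O(k^2)$, and each $E_i$ is a constant plus a function of size $O(k^4)$. The four constants are at most, respectively,

$$\frac{4De^{-k\mu}}k,\qquad16kD,\qquad\frac{2D\mu e^{-k\mu}}k,\qquad4kD\mu^2.$$

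Since $\mu\le\lambda/k$ and $e^{-k\mu}=e^{1-\lambda}$, their contribution to (S6) is at most $CD/(k\lambda^2)$, and $D\le\nu d$. The remaining functions have total size $O(k^8)$. By Lemmas S1 and S2, their maxima over $U_A$ contribute at most $Ck^9(8k+1)^{4^m}\le t^{C_m}$ in $L^2$. ∎

**Lemma S7.** *With $\mu$ regarded as a function of $s$,*

$$\int_0^\infty\frac{\nu(s)}{(1+k\mu(s))^2}\,\mathrm ds\le\frac8k\int_0^\infty\nu(s)\,\mathrm ds.$$

**Proof.** Suppose that $\mu(s)\le\varepsilon$. For every $\kappa>0$,

$$a-\frac{\rho_V}{\kappa\alpha+\rho_V}\le\kappa\,a(1-a).$$

Take $\kappa=1/(2\varepsilon)$ and apply $\tau$. For $\nu'=\nu-w/2$ this gives $\alpha(\nu')\ge\alpha/(2\varepsilon)$. Likewise $\beta(\nu')\ge\beta/(2\varepsilon)$.

Because $\nu'\ge\nu/2$ and $1-\nu'\le\frac32(1-\nu)$, it follows that $s(\nu')\ge s/(4\varepsilon)$. Hence $\nu(s)\le2\nu(s/(4\varepsilon))$, and

$$\int_{\{\mu\le\varepsilon\}}\nu(s)\,\mathrm ds\le8\varepsilon\int_0^\infty\nu(s)\,\mathrm ds.$$

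Integrating this against $2k(1+k\varepsilon)^{-3}\,\mathrm d\varepsilon$ over $(0,\infty)$ proves the claim. ∎

**Proof of Theorem 2.** Note that $D_0\le t^C$. If $r\le4D_0$, the result follows from $f^2\le r\operatorname{tr}(\rho_{\mathbf U}\sigma)$, Eq. (S1) and Lemma S3.

Otherwise, put $\nu_1=2D_0/d<\min(r/d,1/2)$ and $s_1=s(\nu_1)$. Lemma S3 gives $s_1\le d^{-1/2}$. Apply Minkowski's inequality to (S2), with the integral divided into three regions.

*Region $\nu_1\le\nu(s)\le1-\nu_1$.* Here $D\ge D_0$ and $s\le d^{-1/2}$. Lemmas S6 and S7 bound the contribution by $Cf_*/k^2+t^{C_m}/\sqrt d$.

*Region $\nu(s)>1-\nu_1$.* Here $s\le\sqrt{2\nu_1}/d$, and the integrand has modulus at most $d$. The contribution is at most $2\sqrt{D_0/d}$.

*Region $s>s_1$.* Here

$$N_{\mathbf U}(s)\le\min\{N_{\mathbf U}(s_1),\operatorname{tr}(\rho_{\mathbf U}\sigma)/s^2\},\qquad\nu(s)d\le\min\{2D_0,1/(ds^2)\}.$$

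Splitting the integral at $d^{-1/2}$ bounds it by

$$d^{-1/2}\big(N_{\mathbf U}(s_1)+d\operatorname{tr}(\rho_{\mathbf U}\sigma)+2D_0+1\big).$$

By Lemma S6 at $s_1$ and Eq. (S1), the maximum of this expression over $U_A$ has $L^2$ norm at most $t^{C_m}/\sqrt d$.

Adding the three contributions and using $k\ge t/32$ proves Eq. (4). ∎

The design property was used only for the second moments of loops and of $\operatorname{tr}(\rho_V\sigma)$. An operator-norm error $d^{-t}$ in the moment operator changes these by at most $1$ and $d^{-t}$, respectively. For loops this follows from $\|\mathbf x\|_2\|\mathbf y\|_2\le d^p\le d^t$ in Lemma S1. This proves the extension used for brickwork circuits.

## Supplementary Note 3: Proof of Theorem 1

In this note, Lemmas S8–S10 assume that $r\le d/4$ is a power of two. Put $\nu=r/d$ and $w=\nu(1-\nu)$. Let $\Pi=|0\cdots0\rangle\langle0\cdots0|\otimes I$ have rank $r$.

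By the cosine–sine decomposition, a Haar unitary can be sampled as

$$V=KR_xK',\qquad R_x=\begin{pmatrix}\sqrt x&-\sqrt{1-x}&0\\ \sqrt{1-x}&\sqrt x&0\\0&0&I\end{pmatrix}.$$

Here $x=\operatorname{diag}(x_1,\dots,x_r)$ contains the squared singular values of the $r\times r$ corner. The matrices $K,K'$ are Haar distributed in $\mathrm U(r)\times\mathrm U(d-r)$, and $x,K,K'$ are independent. Almost surely every $x_i<1$. We write $y_i=\sqrt{x_i/(4w)}$, and $T_j$ denotes the Chebyshev polynomial of degree $j$.

**Lemma S8.** *Let $x'\in[0,1]^r$ be a measurable function of $x$ with the same first $t$ power sums. Then $V'=KR_{x'}K'$ is an exact $t$-design.*

**Proof.** Average a polynomial of degree $(t,t)$ in $V$ over $K'$. By the first fundamental theorem of invariant theory, the result is a polynomial of degree at most $t$ in the entries of $V\Pi V^\dagger$ and $V(1-\Pi)V^\dagger=1-V\Pi V^\dagger$.

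Averaging also over $K$ gives a polynomial of degree at most $t$ in the variables $x_i$ and $z_i=\sqrt{x_i(1-x_i)}$. Invariance under diagonal signs makes it even in each $z_i$. Invariance under simultaneous permutations in the two blocks makes it symmetric. It is therefore a symmetric polynomial of degree at most $t$ in $x$, and so depends only on the first $t$ power sums. ∎

**Lemma S9.** *There is an absolute $c_0>0$ with the following property. Let $0<\delta\le1/4$ and $r\ge C\delta^{-12}$. With probability at least $0.99$, every open interval of length $\delta$ in $[0,1/2]$ contains at least $c_0\delta r$ of the $y_i$.*

**Proof.** Let $u=(V\Pi V^\dagger-\nu)/\sqrt w$, $v=(\Pi-\nu)/\sqrt w$ and $\kappa=\nu/(1-\nu)\le1/3$. The matrix $uv$ splits into $r$ blocks of size two, each with determinant $1$ and trace $4y_i^2-2$, and the scalar $\kappa$ on $d-2r$ further dimensions. Hence, for $j\ge1$,

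$$\frac1r\sum_iT_{2j}(y_i)=-\frac{(1-\kappa)\kappa^{j-1}}2+\frac{\operatorname{tr}[(uv)^j]}{2r}.\tag{S7}$$

The first term on the right equals $\int T_{2j}\,\mathrm d\Lambda$, where $\Lambda$ is the law of $\cos\vartheta$ when $\vartheta\in[0,\pi]$ has density

$$\frac{1-\kappa}\pi\sum_{j\ge1}\kappa^{j-1}(1-\cos2j\vartheta).$$

This is a form of Wachter's law [17]. On $[-3/4,3/4]$, the density of $\Lambda$ lies between two positive absolute constants.

Let the interval have center $y_0$ and radius $\varepsilon=\delta/2$. Choose an odd integer $M\in[B/\varepsilon,2B/\varepsilon]$, with $B$ a large absolute constant. The polynomial

$$S(z)=\frac{\sin(M\arcsin(z/2))}{Mz/2}$$

satisfies $|S(z)|\le\min\{1,2/(M|z|)\}$ on $[-2,2]$, and $S(z)\ge1/2$ for $|z|\le1/M$. Define

$$Q_0(y)=\big(1-(y-y_0)^2/\varepsilon^2\big)S(y-y_0)^4.$$

On the whole real line, $Q_0$ is at most the indicator of the interval. On $[-1,1]$ we have $|Q_0|\le1$. For $B$ large enough,

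$$\int Q_0\,\mathrm d\Lambda\ge\frac cM-\frac C{\varepsilon^3M^4}\ge\frac c{2M}.$$

For $y\ge0$, the even polynomial $Q(y)=Q_0(y)+Q_0(-y)$ is at most twice the indicator. Its degree is less than $4M$, and its Chebyshev coefficients have modulus at most $4$. By (S7), the interval contains at least

$$\frac{cr}{2M}-\sum_{j=1}^{2M}\big|\operatorname{tr}[(uv)^j]\big|$$

points. The sum does not depend on $y_0$. By Lemma S1 and Markov's inequality, it is at most $CM^2$ with probability at least $0.99$. The hypothesis on $r$ makes this at most half of the first term. ∎

**Lemma S10.** *Let $r\ge Ct^{36}$. There is a measurable choice of $x'\in[0,1)^r$ with the same first $t$ power sums as $x$ such that*

$$\prod_i(z-x_i')\ge\prod_i(z-x_i)\quad\text{for all }z\ge1.\tag{S8}$$

*Moreover, for an absolute $c_1>0$, with probability at least $0.99$,*

$$\frac1r\sum_i\sqrt{x_i}\ge c_1\sqrt\nu,\qquad\frac1r\sum_i\big(\sqrt{x_i}-\sqrt{x_i'}\big)\ge\frac{c_1\sqrt\nu}{t^2}.\tag{S9}$$

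**Proof.** Let $k$ be the odd member of $\{t+1,t+2\}$, and put $\delta=1/(256k^3)$. Outside the event of Lemma S9, set $x'=x$. On that event, a constant fraction of the $y_i$ exceed $1/4$, which gives the first inequality in (S9).

*Step 1: forming groups.* Partition $[0,1/2]$ into cells of length $\delta$. Put $g=\lfloor c_0r/(64k)\rfloor$ and consider the targets $b_i\xi_j$, where

$$b_i=\frac{1+i/g}4\quad(1\le i\le g),\qquad\xi_j=\sin\frac{(2j-1)\pi}{4k}\quad(1\le j\le k).$$

The numbers $2\xi_j^2-1$ are the zeros of $T_k$.

For fixed $j$, the targets lie in $[j/(8k),j/k]$ and are spaced at least $j/(8kg)$ apart. The indices $j$ that reach a given cell differ by a factor of at most $16$, so their reciprocals sum to less than $4$. Each cell therefore contains at most $k+32kg\delta\le c_0\delta r$ targets.

We can thus assign to every target a distinct sample point in its cell, using a fixed ordering. Each $b_i$ then labels a group of $k$ sample points, and the groups are disjoint.

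*Step 2: moving one group.* Fix a group with label $b$, and use the variable $\zeta=2y^2/b^2-1$, which is affine in $x$. Let

$$p(\zeta)=2^{k-1}\prod_j(\zeta-\zeta_j)$$

vanish at the points of the group. Each $\zeta_j$ is within $32\delta$ of the corresponding zero of $T_k$.

Pass from $T_k$ to $p$ by moving one zero at a time. By the mean value theorem and Markov's polynomial inequality, each step changes the polynomial on $[-1,1]$ by at most $32\delta k^2$ times its current supremum norm. Hence

$$\max_{[-1,1]}|p-T_k|\le\Big(1+\frac1{8k}\Big)^k-1<\frac14 .$$

The extremal property of $T_k$ then gives

$$|p(\zeta)-T_k(\zeta)|\le\tfrac14|T_k(\zeta)|\quad\text{for real }|\zeta|\ge1.\tag{S10}$$

The polynomial $p+1/2$ alternates in sign at the $k+1$ extrema of $T_k$, so it has $k$ zeros in $(-1,1)$. Replace the group by these zeros. The new points satisfy $0<y'<b$, so $0<x'<w$.

Only the constant coefficient has changed. By Newton's identities, the first $k-1\ge t$ power sums are preserved. A value $z\ge1$ of the variable $x$ corresponds to $\zeta\ge1$, where $p>0$ by (S10). This proves (S8).

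*Step 3: the decrease.* Put $\zeta_s=-1-2s^2/b^2$. Since $k$ is odd, (S10) gives

$$\frac34\le-p(\zeta_s)\le\frac54\cosh\big(2k\operatorname{arsinh}(s/b)\big)\le\frac54e^{2ks/b}.$$

With sums and products taken over the group,

$$\begin{aligned}\sum(y-y')&=\frac1\pi\int_0^\infty\log\prod\frac{s^2+y^2}{s^2+y'^2}\,\mathrm ds\\&=-\frac1\pi\int_0^\infty\log\Big(1-\frac1{2|p(\zeta_s)|}\Big)\mathrm ds\ \ge\ \frac b{5\pi k}.\end{aligned}$$

There are $g=\Omega(r/k)$ groups, each with $b\ge1/4$, and $\sqrt x=2\sqrt w\,y$. This proves the second inequality in (S9). ∎

Both $f$ and $f_*$ scale as the square root of a positive multiplier of $\rho$. Theorem 2 therefore also applies to subnormalized states.

**Lemma S11.** *Let $\rho,\tilde\rho$ be nonzero subnormalized states of equal rank. If $\det(\alpha+\tilde\rho)\ge\det(\alpha+\rho)$ for all $\alpha>0$, then $f_*(\tilde\rho,\sigma)\ge f_*(\rho,\sigma)$.*

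**Proof.** In this proof, $\nu$ is again the variable of Eq. (3). The minimum in

$$H(\nu)=\min_{\alpha>0}\big[\nu\log\alpha+\tau(\log(1+\rho/\alpha))\big]$$

is attained at $\alpha(\nu)$. Thus $H'(\nu)=\log\alpha(\nu)$. Also $H(0+)=0$, since $\alpha(\nu)\to\infty$ and $\alpha(\nu)\le1/(\nu d)$.

The hypothesis gives $\tilde H\ge H$. Therefore $\int_0^\nu\log(\tilde s/s)\ge0$ for every $\nu$ in the common domain. The function $\log(\tilde s/s)$ is bounded because the ranks agree. By Fubini's theorem,

$$\int(\tilde s-s)\,\mathrm d\nu\ge\int s\log\frac{\tilde s}s\,\mathrm d\nu=\int_0^\infty\!\mathrm dz\int_0^{\nu(z)}\log\frac{\tilde s}s\,\mathrm d\nu\ge0.\qquad\blacksquare$$

**Proof of Theorem 1.**

*Upper bound.* For $t<16$, use Eq. (2). For $t\ge16$, put $Y=\max_{U_A}|f-f_*|$, so that $\Delta\le4Y(f_*+Y)$. Choose $\eta_m$ small enough that $t\le r^{\eta_m}$ implies $t^{C_m+2}\le\sqrt r$. Lemma S3 and Theorem 2 give

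$$f_*\le C\sqrt{r/d},\qquad\|Y\|_{L^2}\le Ct^{-2}\sqrt{r/d}.$$

Hence $\mathbb E\Delta\le Cr/(dt^2)$.

*Lower bound.* Take $V_2=I$, and let $X$ flip the first qubit, which we place in $A$.

If $r$ is below a fixed absolute constant, take $\rho=\sigma=|0\cdots0\rangle\langle0\cdots0|$ and let $V_1$ be Haar distributed. The fidelities for $U_A=I$ and $U_A=X$ are two coordinates of a uniformly random probability vector. Their mean absolute difference is $1/d$, which suffices.

For larger $r$, replace $r$ by the largest power of two not exceeding $r/4$. This costs a factor of at most $8$. By decreasing $\eta_m$, we may assume $r\ge(Ct)^C$ for any prescribed absolute $C$. Take $\rho=\sigma=\Pi/r$ and $V_1=V'=KR_{x'}K'$, with $x'$ from Lemma S10. By Lemma S8, $V'$ is an exact $t$-design.

Let $f_0,f_1$ be the root fidelities for the circuits $V,XV$, and let $f_0',f_1'$ be those for $V',XV'$. Then

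$$f_0=\frac1r\sum_i\sqrt{x_i},\qquad f_0'=\frac1r\sum_i\sqrt{x_i'}.$$

Put $\gamma=c_1\sqrt\nu/t^2$. On the event (S9), we have $f_0-f_0'\ge\gamma$ and $f_0\ge c_1\sqrt\nu$.

The state $\sigma_X=X\sigma X$ is supported in the range of $1-\Pi$. Let $K_2$ be the block of $K$ on this space, which has dimension $d-r$. On this space,

$$f_1=f(K_2\rho_xK_2^\dagger,\sigma_X),\qquad f_1'=f(K_2\rho_{x'}K_2^\dagger,\sigma_X),\qquad\rho_x=\frac{(1-x)\oplus0}r.$$

The unitary $K_2$ is Haar distributed and independent of $x$. Equation (S8) and Lemma S11 give

$$f_*(\rho_{x'},\sigma_X)\ge f_*(\rho_x,\sigma_X).\tag{S11}$$

Haar measure is a design of every order. Apply Theorem 2 with $m=0$ and order $Bt$, where $B$ is a large absolute integer, to the four differences

$$f_0-f_*(\rho,\sigma),\quad f_1-f_*(\rho,\sigma),\quad f_1-f_*(\rho_x,\sigma_X),\quad f_1'-f_*(\rho_{x'},\sigma_X).$$

For the last two, condition on $x$ and work in dimension $d-r$. Each difference has $L^2$ norm at most

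$$\frac{C\sqrt\nu}{(Bt)^2}+\frac{(Bt)^C}{\sqrt d}\le\frac\gamma{100},$$

by the choice of $B$ and the lower bound on $r$.

By Chebyshev's inequality and a union bound, with probability at least $0.95$ the event (S9) holds and all four differences have modulus at most $\gamma/10$. Together with (S11), this gives $f_1'\ge f_0-2\gamma/5$. Therefore

$$f_1'-f_0'\ge\frac\gamma2,\qquad f_1'\ge\frac{c_1\sqrt\nu}2.$$

On this event,

$$\Delta\ge f_1'^2-f_0'^2\ge\frac{c_1^2}4\cdot\frac r{2^nt^2}.$$

Taking the expectation proves the lower bound in Eq. (1). ∎
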